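\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\CB}{\mathcal{C}_B}
\newcommand{\TB}{\mathcal{T}_{\mathcal{K},B}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A short proof of the error bound for learning structured\\
linear dynamical systems from missing observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ruwanpathirana, Tyagi and Wang bounded the error of a bias-corrected least
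squares estimator for a stable linear dynamical system whose transition matrix
lies in a convex set, when each coordinate of each state is seen with
probability $p$. We give a short proof of their theorem. The only probabilistic
results quoted are the Hanson--Wright and Hoeffding inequalities. We first show
that the observed trajectory itself satisfies a Hanson--Wright inequality. We
then cap the quadratic process that governs the curvature of the objective,
which makes its increments subgaussian. One elementary chaining lemma now
controls both the curvature and the noise. The argument also improves the
approximation term, and shows that projected gradient descent converges with no
further condition on the length of the trajectory.
\end{abstract}

\section{Introduction}\label{sec:intro}
Let $x_1,\dots,x_T\in\R^n$ be a trajectory of the linear dynamical system (LDS)
\begin{equation}\label{eq:lds}
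x_{t+1}=A^*x_t+\eta_{t+1},\qquad x_0=0,
\end{equation}
driven by independent subgaussian noise. The matrix $A^*$ is strictly stable and
is to be estimated. If it is known to lie in a closed convex set $\calK$, the
number of samples needed is governed by the tangent cones of $\calK$ at or near
$A^*$, and can be far below $n^2$ \citep{TE}.

\paragraph{Our setting.} Each coordinate of each state is revealed with
probability $p$ and is otherwise recorded as zero. The main theorem of
\citet[Theorem~1]{RTW} bounds the error of a bias-corrected, possibly non-convex
estimator in this model. Its proof (their Appendices C--F) takes suprema over
the tangent cone separately for the noise and for the observation pattern. This
leads to nine random processes. Four are handled by the chaos bound of
\citet{KMR}, two by that of \citet{Dirksen}, and three by convex concentration
together with the majorizing measure theorem. We know of no other proof of the
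theorem.

\subsection{Our contributions}
We prove the theorem without these tools, and without any lemma of \citet{RTW}.
Three observations make this possible.
\begin{enumerate}
\item Both sources of randomness can be dealt with \emph{before} any supremum is
taken. The result is a Hanson--Wright inequality for the observed trajectory
(Lemma~\ref{lem:mask}), after which the observation pattern never reappears.

\item The curvature is needed only up to an error smaller than its mean, so we
may cap the process that measures this error. The capped process has subgaussian
increments, and ordinary chaining applies to it (Lemma~\ref{lem:curv}).

\item A tangent cone is closed under addition. By polarization, the curvature
bound therefore also controls all cross terms.
\end{enumerate}
The bound obtained, Theorem~\ref{thm:main}, is slightly stronger than the
original; see Remark~\ref{rem:compare}. The same event gives linear convergence
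of projected gradient descent (PGD) in a few lines; see Theorem~\ref{thm:pgd}.

\subsection{Related work}
\paragraph{Structured LDSs and missing observations.} The bias correction, and
the reduction of the analysis to a curvature bound and a noise bound, appear in
\citet{LW} for sparse regression and in \citet{JW} for sparse LDSs. Bounds in
terms of the tangent cone at an arbitrary $B\in\calK$ were obtained for fully
observed LDSs by \citet{TE}. We keep this outline. Our PGD recursion follows
\citet{Lv} and \citet{RTW}.

\paragraph{Quadratic forms of masked vectors.} \citet{Zhou} proved
Hanson--Wright inequalities under Bernoulli masking, with a finer dependence on
$p$ than ours. They cover general forms in independent coordinates, and the
squared norm of a correlated vector. \citet{JW} treated particular forms in a
masked LDS whose noise has the convex concentration property.
Lemma~\ref{lem:mask} is a result of the same kind. Its three-term decomposition
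is the one that \citet{RTW} apply to suprema; we apply it to a single matrix.

\paragraph{Chaining for quadratic processes.} \citet{Schechtman} and
\citet{LMPV} showed that the centered process $z\mapsto\norm{Gz}_2$ has
subgaussian increments when $G$ has independent isotropic Gaussian, respectively
subgaussian, rows. We borrow from \citet{LMPV} the split into moderate
deviations, treated by a Bernstein-type bound, and large deviations, treated by
the triangle inequality. A similar split appears in \citet{MPT} and
\citet[Section~5]{Dirksen}. Our cap plays the role of the square root in
$\norm{Gz}_2$. The chaining lemma is a special case of
\citet[Theorem~3.5]{Dirksen}, which builds on \citet{Talagrand}. We include its
short proof in Appendix~\ref{app:tools}.

\section{Problem setup and preliminaries}\label{sec:setup}

\subsection{Notation}
For matrices, $\norm{\cdot}_2$ and $\norm{\cdot}_F$ are the spectral and
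Frobenius norms, and $\ip{U}{V}=\Tr(U^\top V)$. The matrix $\diag(S)$ is the
diagonal part of $S$. Kronecker and entrywise products are written $\otimes$ and
$\odot$, and $\mathbf 1$ is the all-ones vector. All constants, including those
hidden in $\lesssim$, depend only on the subgaussian parameter $L$ below.

For $v\ge1$, we say that a statement holds \emph{at level $v$} if it holds with
probability at least $1-e^{-v}$. Since $3e^{-3v}\le e^{-v}$, three statements at
level $3v$ hold together at level $v$. Such union bounds affect only constants,
and we use them without comment.

\subsection{Problem setup and estimator}
The entries of $\eta_1,\dots,\eta_T$ are i.i.d., centered, of variance one, and
have subgaussian norm at most $L$. The set $\calK\subset\R^{n\times n}$ is closed
and convex and contains $A^*$; we ignore the trivial case $\calK=\{A^*\}$. The
data are $y_t=P_tx_t$, where the $P_t$ are diagonal matrices whose diagonal
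entries are i.i.d.\ Bernoulli$(p)$, $p\in(0,1]$, independent of the noise. Put
\[
Z=[\,y_1\ \cdots\ y_{T-1}\,],\qquad \widetilde Z=[\,y_2\ \cdots\ y_T\,],\qquad
D=\diag(ZZ^\top)^{1/2}.
\]
The estimator of \citet{RTW} is any minimizer $\widehat A$ over $\calK$ of
\[
g(A)=\norm{\widetilde Z-AZ}_F^2-(1-p)\norm{AD}_F^2 .
\]
Define the curvature matrix $M$ and the noise matrix $W$ by
\[
M=ZZ^\top-(1-p)D^2,\qquad W=\widetilde ZZ^\top-A^*M .
\]
Expanding the squares gives
\begin{equation}\label{eq:expand}
g(A)-g(A^*)=\ip{A-A^*}{(A-A^*)M}-2\ip{A-A^*}{W}.
\end{equation}

\subsection{Preliminaries}
\paragraph{Tangent cone.} For $B\in\calK$, let $\TB$ be the closure of
$\{t(A-B):t\ge0,\ A\in\calK\}$. This is a convex cone containing $\calK-B$. Its
elements of unit Frobenius norm form a compact set $\CB$.

\paragraph{Talagrand's functionals.} For a metric space $(\calS,d)$,
\[
\gamma_\alpha(\calS,d)=\inf\ \sup_{s\in\calS}\ \sum_{r\ge0}2^{r/\alpha}d(s,\calS_r).
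\]
The infimum runs over \emph{admissible} sequences, that is, subsets
$\calS_r\subset\calS$ with $|\calS_0|=1$ and $|\calS_r|\le2^{2^r}$. We abbreviate
\[
\gamma_1=\gamma_1(\CB,\norm{\cdot}_2),\qquad \gamma_2=\gamma_2(\CB,\norm{\cdot}_F).
\]
Both are finite, because $\CB$ is bounded and lies in a finite-dimensional space.

\paragraph{Stability of $A^*$.} The spectral radius of $A^*$ is assumed to be
less than one, so the quantity $J=\sum_{i\ge0}\norm{(A^*)^i}_2$ of \citet{JP} is
finite. Note that $J\ge1+\norm{A^*}_2$. Stack the $y_t$ and the $\eta_t$ into
vectors $y,\eta\in\R^{nT}$. Let $P$ be block diagonal with blocks $P_t$, and let
$\Lambda$ be the $T\times T$ shift matrix, with ones just below the diagonal.
Solving \eqref{eq:lds} gives
\[
y=P\Gamma\eta,\qquad \Gamma=\sum_{i=0}^{T-1}\Lambda^i\otimes(A^*)^i,\qquad
\norm{\Gamma}_2\le J .
\]
The stacked states thus have covariance $\Sigma=\Gamma\Gamma^\top\preceq J^2I$.
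Throughout we write $\mu=p^2T/2$.

\begin{lemma}\label{lem:mean}
If $T\ge2$, then $\E W=0$ and $\mu I\preceq\E M\preceq2J^2\mu I$. Moreover
$\E ZZ^\top\preceq J^2TI$ and $\E D^2\preceq J^2TI$.
\end{lemma}
\begin{proof}
The matrix $\Sigma_t=\E x_tx_t^\top=A^*\Sigma_{t-1}A^{*\top}+I$ is a diagonal
block of $\Sigma$, so $I\preceq\Sigma_t\preceq J^2I$. By independence,
\[
\E y_ty_t^\top=p^2\Sigma_t+p(1-p)\diag(\Sigma_t),\qquad
\E y_{t+1}y_t^\top=p^2A^*\Sigma_t .
\]
Summing over $t<T$ gives $\E D^2=p\sum_{t<T}\diag(\Sigma_t)$,
$\E M=p^2\sum_{t<T}\Sigma_t$ and $\E\widetilde ZZ^\top=A^*\E M$. All claims follow.
\end{proof}

\subsection{Main result}
Fix $B\in\calK$ and $\delta\in(0,1)$, and set
\[
u=\log(e/\delta),\qquad
\varepsilon=\frac{J^3}{p^2}\left(\frac{\gamma_1}{T}+\frac{\gamma_2}{\sqrt T}
+\sqrt{\frac uT}\right).
\]

\begin{theorem}\label{thm:main}
There are constants $c_1,c_2\ge2$ with the following property. If
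\begin{equation}\label{eq:T}
T\ge\frac{c_1J^4\max\{\gamma_2^2,\,u\}}{p^4},
\end{equation}
then with probability at least $1-\delta$ the function $g$ attains its minimum on
$\calK$, and every minimizer satisfies
\[
\norm{\widehat A-A^*}_F\le c_2\,\varepsilon+10J\,\norm{A^*-B}_F .
\]
\end{theorem}

\begin{remark}\label{rem:compare}
Write $\ell=\log(1/\delta)$. Theorem~1 of \citet{RTW} has $\ell^2$ in place of $u$
in \eqref{eq:T}, $\ell$ in place of $u$ in $\varepsilon$, and $c_2J^2/p$ in place
of $10J$. Theorem~\ref{thm:main} implies it exactly as printed in each of the
following cases.
\begin{itemize}
\item $\delta\le1/2$. Then $u\le3\ell$ and $u\le4\ell^2$.
\item $\gamma_2\ge1$, with any $\delta$. Then $\sqrt u\le\gamma_2+\sqrt\ell$ and
$u\le2\max\{\gamma_2^2,\ell^2\}$. This case applies whenever $\TB$ contains a
line, as it does in the subspace, bi-isotonic and Lipschitz examples of that paper.
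\end{itemize}
In the remaining corner, $\ell$ has to be read as $\log(e/\delta)$, in line with
\citet[Theorem~1]{TE}, because the printed statement can fail there. Take
$n=T=p=1$, $\calK=[0,1]$ and $A^*=B=0$, so that $\gamma_1=\gamma_2=0$. As
$\delta\to1$ the printed hypothesis holds and the printed bound tends to zero, yet
$g\equiv0$ and $\widehat A=1$ is a minimizer.
\end{remark}

\begin{theorem}\label{thm:pgd}
Let $A^{(0)}\in\calK$, and let $A^{(k+1)}$ be the Frobenius projection onto
$\calK$ of $A^{(k)}-\tau\nabla g(A^{(k)})$, where $\tau=1/(2p^2TJ^2)$. Under
\eqref{eq:T}, with probability at least $1-\delta$, for all $k\ge0$,
\[
\norm{A^{(k)}-A^*}_F\le\Big(1-\frac1{4J^2}\Big)^k\norm{A^{(0)}-A^*}_F
+c_2\,\varepsilon+7J^2\norm{A^*-B}_F .
\]
\end{theorem}

\begin{remark}
The PGD guarantee of \citet[Theorem~2]{RTW} also assumes
$T\gtrsim J^2\gamma_1/p^2$. That condition arises from chaining the curvature
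process directly, since its increments have subexponential tails. The cap in
Section~\ref{sec:curv} is what keeps $\gamma_1$ out of \eqref{eq:T}.
\end{remark}

\section{Proofs of main results}\label{sec:proofs}
All concentration estimates come from the following inequality for one fixed
matrix.

\begin{lemma}\label{lem:mask}
For each $Q\in\R^{nT\times nT}$ and $v\ge1$, at level $v$,
\[
|y^\top Qy-\E\,y^\top Qy|\lesssim J^2\big(\sqrt v\,\norm{Q}_F+v\norm{Q}_2\big).
\]
\end{lemma}

Chaining turns it into two uniform bounds, one for the noise and one for the
curvature. Both assume \eqref{eq:T} with $c_1$ large enough. In particular,
$T\ge2$ and $T\ge u$.

\begin{lemma}\label{lem:noise}
There is a constant $C_0$ such that, at level $u$,
\begin{equation}\label{eq:noise}
|\ip{U}{W}|\le C_0\,\mu\varepsilon\norm{U}_F\qquad\text{for all }U\in\TB .
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:curv}
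At level $u$,
\begin{equation}\label{eq:curv}
|\ip{U}{V(M-\E M)}|\le\frac\mu2\norm{U}_F\norm{V}_F\qquad\text{for all }U,V\in\TB .
\end{equation}
\end{lemma}

The two bounds hold together with probability at least $1-2e^{-u}\ge1-\delta$. On
this event the proofs of both theorems are deterministic.

\subsection{Proof of Theorem~\ref{thm:main}}
Let $\norm{U}_\circ^2=\ip{U}{U\E M}/\mu$. By Lemma~\ref{lem:mean}, this is an inner
product norm with $\norm{U}_F\le\norm{U}_\circ\le\sqrt2J\norm{U}_F$. For
$A\in\calK$, both $\Delta=A-B$ and $H=A^*-B$ lie in $\TB$. Hence
\eqref{eq:expand}, \eqref{eq:noise}, \eqref{eq:curv} and Cauchy--Schwarz give
\begin{align*}
g(A)-g(B)&=\ip{\Delta}{\Delta M}-2\ip{\Delta}{HM}-2\ip{\Delta}{W}\\
&\ge\tfrac\mu2\norm{\Delta}_\circ^2-3\mu\norm{\Delta}_\circ\norm{H}_\circ
-2C_0\mu\varepsilon\norm{\Delta}_\circ .
\end{align*}
So $g(A)\le g(B)$ forces $\norm{\Delta}_\circ\le6\norm{H}_\circ+4C_0\varepsilon$.
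The set $\{A\in\calK:g(A)\le g(B)\}$ is therefore compact, and a minimizer exists.
Every $A$ in this set satisfies
\[
\norm{A-A^*}_F\le\norm{\Delta}_\circ+\norm{H}_F
\le4C_0\varepsilon+(6\sqrt2J+1)\norm{H}_F\le4C_0\varepsilon+10J\norm{H}_F .
\]
This proves the theorem for any $c_2\ge4C_0$.\qed

\subsection{Proof of Theorem~\ref{thm:pgd}}
Let $H=A^*-B$ and $\Delta_k=A^{(k)}-B$, all of which lie in $\TB$. By
\eqref{eq:expand}, $\nabla g(A^{(k)})=2(\Delta_k-H)M-2W$. The variational
inequality for the projection, tested at $B$, reads
\[
\norm{\Delta_{k+1}}_F^2\le\big\langle\Delta_{k+1},\
\Delta_k(I-2\tau\E M)-2\tau\Delta_k(M-\E M)+2\tau(HM+W)\big\rangle .
\]
As $2\tau=1/(2J^2\mu)$, Lemma~\ref{lem:mean} gives
$I/(2J^2)\preceq2\tau\E M\preceq I$. With \eqref{eq:noise} and \eqref{eq:curv},
we get
\[
\norm{\Delta_{k+1}}_F\le\rho\norm{\Delta_k}_F+\frac54\norm{H}_F
+\frac{C_0\varepsilon}{2J^2},\qquad \rho=1-\frac1{4J^2}.
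\]
Therefore
$\norm{\Delta_k}_F\le\rho^k\norm{\Delta_0}_F+5J^2\norm{H}_F+2C_0\varepsilon$.
Measuring distances from $A^*$ rather than $B$ costs at most $2\norm{H}_F$.\qed

\subsection{Proof of Lemma~\ref{lem:mask}}
We may assume that $Q$ is symmetric, since symmetrizing increases neither norm.
Let $\beta\in\{0,1\}^{nT}$ be the diagonal of $P$, and put
$\xi=\beta-p\mathbf 1$ and $N=Q\odot\Sigma$. Then
$\E[y^\top Qy\mid\beta]=\beta^\top N\beta$, so
\[
y^\top Qy-\E\,y^\top Qy=\big(y^\top Qy-\E[y^\top Qy\mid\beta]\big)
+\big(\xi^\top N\xi-\E\,\xi^\top N\xi\big)+2p\,\xi^\top N\mathbf 1 .
\]
Each of the three terms obeys the asserted bound.
\begin{enumerate}
\item Given $\beta$, the variable $y^\top Qy$ is a quadratic form in $\eta$ with
matrix $\Gamma^\top PQP\Gamma$. Both norms of this matrix are at most $J^2$ times
those of $Q$. Apply the Hanson--Wright inequality \eqref{eq:hw} conditionally on
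$\beta$.
\item Since $|\Sigma_{ij}|\le J^2$, we have $\norm{N}_F\le J^2\norm{Q}_F$. Since
$N$ is a submatrix of $Q\otimes\Sigma$, we have $\norm{N}_2\le J^2\norm{Q}_2$.
Apply \eqref{eq:hw} to $\xi$, whose entries are independent, centered and bounded
by one.
\item The rows of $\Sigma$ have Euclidean norm at most $J^2$. Cauchy--Schwarz in
each row gives $\norm{N\mathbf 1}_2\le J^2\norm{Q}_F$. Apply Hoeffding's
inequality \eqref{eq:hoeffding}.\qed
\end{enumerate}

\subsection{Proof of Lemma~\ref{lem:noise}}
Since $\Lambda^\top\Lambda$ is diagonal with entries $1,\dots,1,0$, the definition
of $W$ gives $\ip{U}{W}=y^\top Q_Uy$, where
\[
Q_U=\Lambda\otimes U-\Lambda^\top\Lambda\otimes
\big(U^\top A^*-(1-p)\diag(U^\top A^*)\big).
\]
This form is centered by Lemma~\ref{lem:mean}, and it is linear in $U$. Taking the
diagonal part increases neither norm, and $1+2\norm{A^*}_2\le2J$. Hence
$\norm{Q_U}_F\le2J\sqrt T\norm{U}_F$ and $\norm{Q_U}_2\le2J\norm{U}_2$. By
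Lemma~\ref{lem:mask} for $Q_{U-V}$, the chaining bound (Lemma~\ref{lem:chain})
applies to $Y(U)=\ip{U}{W}$ with $a\lesssim J^3\sqrt T$ and $b\lesssim J^3$. At
level $u$ it gives
\[
\sup_{U\in\CB}|\ip{U}{W}|\lesssim
J^3\big(\sqrt T(\gamma_2+\sqrt u)+\gamma_1+u\big)\lesssim\mu\varepsilon ,
\]
where the last step uses $u\le\sqrt{Tu}$.\qed

\subsection{Proof of Lemma~\ref{lem:curv}}\label{sec:curv}
Fix $F\in\{Z,D\}$ and let $R=J^2T$. For $S\in\R^{n\times n}$ we have
$\ip{S}{FF^\top}=y^\top(\Lambda^\top\Lambda\otimes S')y$, with $S'=S$ if $F=Z$ and
$S'=\diag(S)$ if $F=D$. By Lemma~\ref{lem:mask}, at level $v$,
\begin{equation}\label{eq:gram}
|\ip{S}{FF^\top-\E FF^\top}|\lesssim J^2(\sqrt{Tv}+v)\norm{S}_F .
\end{equation}
Put $m(U)=\E\norm{UF}_F^2$, so that $0\le m(U)\le R\norm{U}_F^2$ by
Lemma~\ref{lem:mean}. Define the capped process
\[
Y(U)=\min\big\{\norm{UF}_F^2-m(U),\ R\big\}.
\]

\paragraph{Subgaussian increments.} Fix $U,V\in\CB\cup\{0\}$ and let
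$d=\norm{U-V}_F$. We claim that for every $v\ge1$, at level $v$,
\begin{equation}\label{eq:incr}
|Y(U)-Y(V)|\lesssim J^2\sqrt{Tv}\,d .
\end{equation}

If $v\le T$, use \eqref{eq:gram} with $S=U^\top U-V^\top V$, for which
$\norm{S}_F\le2d$. This proves \eqref{eq:incr} for the process without the cap,
and capping does not increase increments.

If $v>T$, use \eqref{eq:gram} with $S=(U-V)^\top(U-V)$, for which
$\norm{S}_F\le d^2$. Together with $m(U-V)\le Rd^2$, this gives
$\norm{(U-V)F}_F\lesssim J\sqrt v\,d$. Also
\[
|m(U)-m(V)|=|\ip{U-V}{(U+V)\E FF^\top}|\le2Rd .
\]
On $[0,\infty)\times[0,R]$, the function $(s,m)\mapsto\min\{s^2-m,R\}$ is
$1$-Lipschitz in $m$. It is $2\sqrt{2R}$-Lipschitz in $s$, because it is constant
for $s\ge\sqrt{2R}$. By the triangle inequality for $\norm{\cdot}_F$,
\[
|Y(U)-Y(V)|\le2\sqrt{2R}\,\norm{(U-V)F}_F+2Rd\lesssim J^2\sqrt{Tv}\,d .
\]

\paragraph{Removing the cap.} By \eqref{eq:incr}, Lemma~\ref{lem:chain} applies
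with $a\lesssim J^2\sqrt T$ and $b=0$. Using \eqref{eq:T}, we obtain at level $u$,
for both choices of $F$,
\[
\sup_{U\in\CB}|Y(U)|\lesssim J^2\sqrt T(\gamma_2+\sqrt u)\le4\mu/\sqrt{c_1}.
\]
Choose $c_1$ so large that this supremum is at most $\mu/12$. As $\mu/12<R$, the
cap is then not reached anywhere on $\CB$, and so
$\big|\norm{UF}_F^2-m(U)\big|\le\mu/12$ there. Combining $F=Z$ and $F=D$, the form
$q(U)=\ip{U}{U(M-\E M)}$ satisfies $|q(U)|\le\frac\mu6\norm{U}_F^2$ on $\TB$.

\paragraph{Polarization.} If $U,V\in\CB$, then $U+V\in\TB$ and
$\norm{U+V}_F\le2$. Since $M$ is symmetric,
\[
|\ip{U}{V(M-\E M)}|=\tfrac12|q(U+V)-q(U)-q(V)|
\le\tfrac12(4+1+1)\tfrac\mu6=\tfrac\mu2 .
\]
Rescaling $U$ and $V$ gives \eqref{eq:curv}.\qed

\appendix
\section{Technical tools}\label{app:tools}

\paragraph{Concentration bounds.} Let $\zeta$ be a vector of independent centered
entries with subgaussian norm at most $K$, and let $v\ge1$. The Hanson--Wright
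inequality \citep[Theorem~1.1]{RV} states that for each fixed square matrix $Q$,
at level $v$,
\begin{equation}\label{eq:hw}
|\zeta^\top Q\zeta-\E\,\zeta^\top Q\zeta|\le
CK^2\big(\sqrt v\,\norm{Q}_F+v\norm{Q}_2\big),
\end{equation}
where $C$ is absolute. If the entries lie in $[-1,1]$, the inequality of
\citet{Hoeffding} gives, for each fixed vector $h$, at level $v$,
\begin{equation}\label{eq:hoeffding}
|\zeta^\top h|\le2\sqrt v\,\norm{h}_2 .
\end{equation}

\paragraph{Chaining.} The next lemma is a case of \citet[Theorem~3.5]{Dirksen}.
Its proof is a union bound.

\begin{lemma}\label{lem:chain}
Let $Y$ be a random continuous function on $\CB\cup\{0\}$ with $Y(0)=0$, and let
$a>0$, $b\ge0$. Suppose that for each fixed $U,V\in\CB\cup\{0\}$ and $v\ge1$, at
level $v$,
\[
|Y(U)-Y(V)|\le a\sqrt v\,\norm{U-V}_F+bv\norm{U-V}_2 .
\]
Then for each $u\ge1$, at level $u$,
\[
\sup_{U\in\CB}|Y(U)|\lesssim a(\gamma_2+\sqrt u)+b(\gamma_1+u).
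\]
\end{lemma}

\begin{proof}
Let $d_r(U,V)=a2^{r/2}\norm{U-V}_F+b2^r\norm{U-V}_2$. Take admissible sequences
$(\calS_r)$ and $(\calS_r')$ that attain $\gamma_2$ and $\gamma_1$, respectively,
up to an additive error of one. For each pair $(S,S')\in\calS_r\times\calS_r'$,
choose a minimizer over $\CB$ of
\[
f_{S,S'}(V)=a2^{r/2}\norm{V-S}_F+b2^r\norm{V-S'}_2 .
\]
These minimizers form a set $\calN_r$ of size at most $2^{2^{r+1}}$. Given
$U\in\CB$, let $S\in\calS_r$ and $S'\in\calS_r'$ be nearest to $U$ in the
respective norms, and let $U_r\in\calN_r$ be the point chosen for this pair. Then
$d_r(U,U_r)\le f_{S,S'}(U)+f_{S,S'}(U_r)\le2f_{S,S'}(U)$. Consequently
\begin{equation}\label{eq:sum}
\sum_{r\ge0}d_r(U,U_r)\le2a(\gamma_2+1)+2b(\gamma_1+1),
\end{equation}
and in particular $U_r\to U$.

Choose the integer $k$ with $u\le2^k<2u$. For each $r\ge k$, apply the hypothesis
with $v=8\cdot2^r$ to all pairs $(V,V')\in\calN_r\times(\calN_{r+1}\cup\{0\})$.
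There are at most $2^{7\cdot2^r}\le e^{5\cdot2^r}$ of them. Outside an event of
probability at most $\sum_{r\ge k}e^{-3\cdot2^r}\le e^{-u}$, all these pairs
satisfy $|Y(V)-Y(V')|\le8d_r(V,V')$. Telescoping along $0,U_k,U_{k+1},\dots$ and
using $d_r\le d_{r+1}$, we get for every $U\in\CB$
\[
|Y(U)|\le8d_k(U_k,0)+8\sum_{r\ge k}d_r(U_r,U_{r+1})
\le8\big(a\sqrt{2u}+2bu\big)+16\sum_{r\ge0}d_r(U,U_r).
\]
The claim follows from \eqref{eq:sum} and $u\ge1$.
\end{proof}

\end{document}
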